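\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Nonlinear Feedback Can Outperform All Linear Input-Delay Compensation of Matched Time-Varying Uncertainty by an Arbitrary Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A separation between linear and nonlinear compensation of input delay is established for a standard plant of ${\cal L}_1$ adaptive control. The plant has one input, a Hurwitz nominal matrix $A_m$, a measured state, and a matched parameter that may vary arbitrarily fast in a Euclidean ball. For every integer $K\ge2$, a plant of order polynomial in $K$ is constructed with two properties. At delay $1$ and uncertainty radius $1$, every linear controller is destabilized, even if it is time-varying and has unlimited memory. At a known delay $K$ and radius $K$, a predictor with clipped inputs achieves exponential stability. Conversely, for every such plant of order $n$ with known delay $\tau$, no causal controller tolerates more than $C\sqrt{1+n\tau\|A_m\|}$ times the radius tolerated by an explicit linear compensator, where $C$ is an absolute constant. The worst-case loss due to linearity therefore lies between two positive powers of $1+n\tau\|A_m\|$. The exact exponent is not determined, and the separating plants have very high order.
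\end{abstract}

\section{Introduction}

An actuator that responds late leaves every disturbance uncorrected for a fixed time. If the model is known, predictor methods \cite{Smith,Artstein,Krstic} still stabilize the plant. If its parameters are unknown and change quickly, the prediction is inaccurate, and the tolerable delay must be traded against the size of the uncertainty.

Nguyen and Dankowicz \cite{ND} study this trade-off in the ${\cal L}_1$ adaptive framework of \cite{HC}. They delay the input of the state predictor and show that, for large adaptive gains, the closed loop follows a nonadaptive reference system. Their stability condition involves the size of the uncertain parameter but not its rate. They leave open an explicit estimate of the tolerable delay. Their reference system is the plant under a \emph{linear} feedback, a feature of ${\cal L}_1$ designs that is central to the criticism in \cite{OP,Ioannou}. Behind their question there is thus a more basic one: is much lost by compensating the delay linearly?

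Several results suggest that little is lost. Without delay, linear feedback tolerates matched uncertainty of any given size \cite{TB}. Nonlinear control gives no advantage in $H_\infty$ optimization \cite{KP}, in quadratic stabilization under norm-bounded uncertainty \cite{RK}, or under an integral quadratic constraint \cite{SP}. Separations are known in other settings. The closest is due to Blanchini and Megretski \cite{BM}, who give a delay-free plant with a time-varying parameter that only nonlinear feedback can stabilize. Its uncertainty is not of the matched form considered here. Work in \cite{Stoorvogel} shows that nonlinear feedback can reduce the peak-to-peak gain of a known plant, and \cite{SHW} treats compact families of time-invariant plants.

In this paper, we show that for the plant class of \cite{ND}, with no bound on the rate of the parameter, the loss can be arbitrarily large in the delay and in the uncertainty radius at once (Theorem~\ref{thm:main}). We also bound the radius that any controller can tolerate at a given delay (Theorem~\ref{thm:gen}). This bound shows that a large loss in radius requires the product of the order, the delay and the norm of the nominal matrix to be large.

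The separating plant has two parts. The first is a bank of oscillators. A clipped input can steer it without large peaks, whereas a linear controller cannot. The second is a recirculating loop that is stable for all admissible parameters. By varying the parameter, one can make this loop turn a short peak into a long-lasting signal. That signal then drives the oscillators and provokes a larger peak.

The analysis of the oscillators adapts classical ideas: bounded interpolation on $\Lambda(4)$ sets \cite{Rudin}, which also arises in peak-power reduction \cite{BF}, and lower bounds from small power sums \cite{GMP}. Theorem~\ref{thm:gen} uses the minimum-variance compensator \cite{Astrom} and a random parameter that imitates multiplicative noise (cf.~\cite{ZLXF}).

Section~\ref{sec:plant} states the problem and the main theorem, and constructs the plant. Section~\ref{sec:lin} proves that linear controllers fail. Sections~\ref{sec:clip} and \ref{sec:trans} give the nonlinear controller and its transient bound. Section~\ref{sec:gen} treats arbitrary plants, and Section~\ref{sec:conc} concludes.

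\section{The Open-Loop Plant}
\label{sec:plant}

As in \cite{ND}, we study
\begin{equation}\label{plant}
\dot x(t)=A_mx(t)+b\big(u(t-\tau)+\theta^\top(t)x(t)+\sigma(t)\big),\qquad x(0)=x_0,
\end{equation}
where $x\in\mathbb R^n$, $A_m$ is Hurwitz, $b\ne0$, $\tau>0$, and the scalar input $u$ vanishes at negative times. The signal $\sigma$ is bounded and measurable, and $\theta$ is any measurable function with $\|\theta(t)\|\le\theta_b$. Unmarked norms are Euclidean or induced by the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A \emph{controller} is any causal map from continuous functions $x$ to locally integrable functions $u$. It may depend on $A_m$, $b$, $\tau$ and $\theta_b$. It is \emph{linear} if this map is linear. The method of steps gives a unique closed-loop solution for every controller.

\begin{thm}\label{thm:main}
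There is an absolute constant $p$ with the following property. For every integer $K\ge2$, there is a controllable pair $(A_m,b)$, with $A_m$ Hurwitz, $n\le K^p$ and $\|A_m\|\le K^p$, such that:
\begin{enumerate}
\item[(a)] If $\tau\ge1$ and $\theta_b\ge1$, then for every linear controller there is a parameter $\theta$ for which the solution with $x_0=b$ and $\sigma=0$ is unbounded.
\item[(b)] If $\tau\le K$ and $\theta_b\le K$, then there are a controller and constants $C_K,\beta>0$ such that, for all $\theta$, $\sigma$, $x_0$ and $t\ge0$,
\[
\|x(t)\|+|u(t)|\le C_K\Big(e^{-\beta t}\|x_0\|+\sup_{s\le t}|\sigma(s)|\Big).
\]
\end{enumerate}
\end{thm}

Throughout, we write
\[
w:=\theta^\top x+\sigma,\qquad U(t):=u(t-\tau),\qquad v:=U+w .
\]

\begin{rmk}\label{rmk:L1}
We have $w=b^\top(\dot x-A_mx)/\|b\|^2-U$. Applying a strictly proper linear filter to $w$ therefore defines a linear controller, and no differentiation of $x$ is needed. With zero reference input, the reference system of \cite{ND} has this form. Part (a) applies to it for every filter bandwidth and every compensation delay.
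\end{rmk}

For the impossibility results we set $\sigma=0$, fix the controller and $x_0$, and regard $w$ as the input of the closed loop. We call $w$ \emph{admissible} if its response satisfies $|w|\le\theta_b\|x\|$. Such a $w$ is produced by $\theta=wx/\|x\|^2$, with $\theta=0$ where $x=0$. A change of $w$ after time $t$ does not affect $U$ before time $t+\tau$. The next lemma says that a large state permits a large change of $w$.

\begin{lem}\label{lem:auth}
Let $w$ be admissible and zero from the start of a compact interval $I$ onward. Let $\varphi$ be a linear function of the state with $\vartheta\|\varphi\|\le\theta_b\|x\|$, where $\vartheta>0$, and let $0\le B\le\int_I\|\varphi\|$. Suppose that adding any $\tilde w$ supported in $I$ changes $\varphi$ on $I$ by at most $(\vartheta|I|)^{-1}\int|\tilde w|$.

Then there is a bounded $\alpha\ge0$, supported in $I$, with $\int\alpha=\vartheta B/4$, such that $w+\tilde w$ is admissible whenever $|\tilde w|\le\alpha$. Such a $\tilde w$ changes $\varphi$ on $I$ by at most $B/(4|I|)$.
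\end{lem}

\begin{proof}
Let $F\subset I$ be the set where $\|\varphi\|\ge B/(2|I|)$. Then $\int_F\|\varphi\|\ge B/2$. Let $\alpha$ be the multiple of $\|\varphi\|\mathbf 1_F$ with integral $\vartheta B/4$, so that $\alpha\le\vartheta\|\varphi\|/2$. If $|\tilde w|\le\alpha$, then $\varphi$ changes by at most $B/(4|I|)$. It thus keeps at least half its norm on $F$, which gives admissibility.
\end{proof}

\subsection{Choice of parameters}

We first construct a plant for which linear controllers fail at $(\tau,\theta_b)=(\Delta,1/K)$ and a nonlinear controller succeeds at $(K\Delta,1)$. It is rescaled in Section~\ref{sec:trans}. Let
\begin{gather*}
d=300,\quad D=2^d,\quad N=2K^{p_0},\quad T=(2N+1)^d,\quad \Delta=8NT,\quad J=N^{42},\\
\nu=25T^2N^3,\quad \Omega=\nu\Delta^2,\quad \rho=1-1/N,\quad \eta=N^{-2},\quad \epsilon=\Delta^{-2}.
\end{gather*}
Here $p_0$ is a large absolute integer, on which $c$ and $C$ do not depend. We may therefore use any fixed inequality of the form $N\ge CK^C$. Note that $\Delta\ge J^7$. Until Section~\ref{sec:gen}, $\|\cdot\|_2$ and $\|\cdot\|_4$ are the norms of functions on $[0,\Delta]$ for the measure $dt/\Delta$.

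\begin{lem}\label{lem:freq}
There exist $\omega_1,\dots,\omega_J\in[0,1/J]$ such that
\begin{equation}\label{power}
\Big|\sum_je^{i\omega_jt}\Big|\le J^{2/3}\qquad\text{for }\Delta/2\le|t|\le\Delta^2,
\end{equation}
and such that every $\phi(t)=\sum_j(z_j+z_j't/\Delta)e^{-i\omega_jt}$, with coefficient vector $z\in\mathbb C^{2J}$, satisfies
\begin{equation}\label{L4}
c\|z\|\le\|\phi\|_2\le\|\phi\|_4\le C\|z\|.
\end{equation}
\end{lem}

\begin{proof}
Choose the $\omega_j$ independently and uniformly. At an integer $t\in[\Delta/2,\Delta^2]$, the sum in \eqref{power} has mean of modulus at most $2J^2/t\le1$. By Hoeffding's inequality, it differs from its mean by more than $J^{2/3}/2$ with probability at most $4\exp(-J^{1/3}/16)$. The sum is $1$-Lipschitz in $t$, and $\Delta\le J^C$. A union bound gives \eqref{power} with probability greater than $1/2$.

Unless $\{j_1,j_2\}=\{j_3,j_4\}$ as multisets, the variable $\omega_{j_1}+\omega_{j_2}-\omega_{j_3}-\omega_{j_4}$ has density at most $J$. With probability at least $1/2$, all these variables therefore have modulus at least $1/(4J^5)$. Fix an outcome with both properties.

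Let $a_j=|z_j|+|z_j'|$, and expand $\|\phi\|_4^4$. The terms with equal multisets contribute at most $C\|z\|^4$. After one integration by parts, the others contribute at most
\[
C(J^5/\Delta)\Big(\sum_j a_j\Big)^4\le C(J^7/\Delta)\|z\|^4\le C\|z\|^4 .
\]
In $\|\phi\|_2^2$, the diagonal terms sum to at least $c\|z\|^2$. The others contribute at most $C(J^6/\Delta)\|z\|^2\le C\|z\|^2/J$. This proves \eqref{L4}.
\end{proof}

\subsection{Oscillators and recirculating loop}

Both parts of the plant are driven by $v$. With $\lambda_j=-\epsilon+i(\Omega+\omega_j)$, the first part is
\begin{equation}\label{osc}
\dot y=(-1+i\Omega)y+v,\qquad
\dot\zeta_j=\lambda_j\zeta_j+v/\Delta,\qquad
\dot\chi_j=\lambda_j\chi_j+\zeta_j/\Delta ,
\end{equation}
for $1\le j\le J$. Each complex variable stands for two real states. Put $Z=(\zeta,\chi)\in\mathbb C^{2J}$ and $X=(y,Z)$.

For $m\in\mathbb Z^d$, let $\ell(m)=\sum_{i=1}^dm_i(2N+1)^{i-1}$. The map $\ell$ is injective on $\{\|m\|_\infty\le N\}$, and
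\begin{equation}\label{ell}
|\ell(m)|\le\|m\|_\infty(T-1)/(2N).
\end{equation}
For $a\in\{-1,1\}^d$, put $s_a=4(T+\ell(a))\in[3T,5T]$. Let $g_a$ be the probability density with Laplace transform $(1+s\,s_a/\nu)^{-\nu}$. Its mean is $s_a$ and its variance is at most $N^{-3}$. Hence
\begin{equation}\label{erlang}
\int_{|t-s_a|\le1/N}g_a(t)\,dt\ge\rho,\qquad \sup_{[0,2T]}g_a\le\frac1{4T}.
\end{equation}
The first bound is Chebyshev's inequality. The second holds because $g_a$ increases on $[0,5T/2]$ and has mass at most $1/N$ there.

Realize each $g_a$ by a chain of $\nu$ first-order lags of unit gain, with input $r$ and output $r_a$. The second part of the plant is the loop
\begin{equation}\label{loop}
r=v+\rho\bar r,\qquad \bar r=\frac1D\sum_ar_a .
\end{equation}
Its state is denoted by $\xi\in\mathbb R^{D\nu}$. It is exponentially stable because $\rho<1$. Define $q\in\mathbb R^D$ by $q_a=\rho(r_a-\bar r)/D$. Then
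\begin{equation}\label{convex}
\rho|\bar r|+\|q\|\le\rho\|\xi\|_\infty .
\end{equation}
To see this, suppose that $\bar r\ge0$ and let $r_*=\max_a|r_a|\le\|\xi\|_\infty$. Since the mean is the best constant approximation, $\|(r_a-\bar r)_a\|\le\|(r_*-r_a)_a\|\le D(r_*-\bar r)$. The case $\bar r<0$ is symmetric.

Finally, choose real linear coordinates $x$ for the state $(X,\xi)$ in which
\begin{equation}\label{form}
\|x\|^2=\eta^2\|X\|^2+\eta^2\bar r^2+\|q\|^2+\frac{\eta^2}{D\nu}\|\xi\|^2 .
\end{equation}
Equations \eqref{osc} and \eqref{loop} then take the form \eqref{plant} with a Hurwitz matrix, and
\begin{equation}\label{norms}
\max\{\eta\|X\|,\eta|\bar r|,\|q\|\}\le\|x\|\le\|q\|+\eta\|X\|+2\eta\|\xi\|_\infty .
\end{equation}

\section{Linear Delay Compensation}
\label{sec:lin}

In this section, $\tau=\Delta$, $\theta_b=1/K$, and a linear controller is fixed. An admissible $w$ has a \emph{burst of size $B$ at $t_0$} if it vanishes after $t_0-1/2$ and
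\[
\int_{t_0-1/2}^{t_0+1/2}\|X\|\ge B>0 .
\]
We show that each burst can be used to produce one of twice its size.

\subsection{Spreading a burst}

\begin{lem}\label{lem:spread}
Suppose that $w$ has a burst of size $B$ at $t_0$. Let $t_1=t_0+4NT-T$ and $I=[t_1,t_1+2T]$. Then $w$ can be changed on $[t_0-1/2,t_1]$ so that it remains admissible and
\[
\int_I|\bar r|\ge cK^{-2d-1}\eta TB,\qquad \int_{t_0-1/2}^{t_0+1/2}\|X\|\ge\frac{3B}4 .
\]
\end{lem}

\begin{proof}
\emph{A biased walk.} Let $\kappa=c/K$, with $c$ so small that $\sqrt D\,((1+\kappa)^d-1)\le1/K$. Set
\[
\pi_a(m)=\prod_{i=1}^d\frac{1+\kappa a_i\operatorname{sgn}m_i}2 .
\]
Then $\|(D\pi_a(m)-1)_a\|\le1/K$, and in particular $\pi_a(m)\le2/D$. Let $\Xi_j$ be the walk on $\mathbb Z^d$ that moves from $m$ to $m-a$ with probability $\pi_a(m)$. Its coordinates are independent nearest-neighbor walks with drift $\kappa$ toward zero.

One coordinate has mean return time $1+1/\kappa$ to zero, so its stationary mass there is at least $\kappa/2$. By reversibility and the Cauchy--Schwarz inequality, a coordinate started at zero is at zero after any even number of steps with at least this probability. From an even point of modulus at most $\kappa N/2$, the hitting time of zero is even and has mean at most $N/2$. From such a point, the coordinate is therefore zero at step $N$ with probability at least $\kappa/4$. Let $\mathcal M$ be the set of $m$ with even coordinates and $\|m\|_\infty\le\kappa N/2$. We obtain
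\begin{equation}\label{walk}
\sum_{m\in\mathcal M}\mathbb P_m(\Xi_N=0)\ge(\kappa^2N/16)^d\ge cK^{-2d}T .
\end{equation}

\emph{Two admissible signals.} Measure time from $t_0$. The impulse response of $X$ has norm at most $2$ on $[0,1]$. Lemma~\ref{lem:auth}, with $\varphi=X$ and $\vartheta=\eta/K$, gives $\alpha\ge0$ on $[-1/2,1/2]$ with $\int\alpha=\eta B/(4K)$. On this interval, let $w^\pm=\pm\alpha$. Both choices satisfy the second claim of the lemma.

The times $t_{j,m}=4(jT+\ell(m))$, for $0\le j\le N$ and $\|m\|_\infty\le j$, are distinct multiples of $4$. For $1\le j\le N-1$ and $|t-t_{j,m}|<2$, define both signals by the feedback
\[
w=\sum_a(D\pi_a(m)-1)q_a .
\]
This is admissible by \eqref{norms}, and it gives $w+\rho\bar r=\rho\sum_a\pi_a(m)r_a$. By \eqref{ell}, these intervals lie between $1/2$ and $t_1$. At all other times after $1/2$, let $w^\pm=0$.

\emph{Their difference.} The two trajectories have the same $U$ until time $\Delta-1/2$, which is later than the end of $I$. Until then, $\tilde r=(r^+-r^-)/2$ satisfies
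\[
\tilde r(t)=\alpha(t)+\rho\sum_ap_a(t)\,(g_a*\tilde r)(t),
\]
where $p_a(t)=\pi_a(m)$ on the intervals just described and $p_a(t)=1/D$ elsewhere. This Volterra equation has a nonnegative kernel, so $\tilde r\ge0$.

Let $I_{j,m}=\{|t-t_{j,m}|\le1/2+j/N\}$. Put $M_j(m)=\int_{I_{j,m}}\tilde r$ if $\|m\|_\infty\le j$, and $M_j(m)=0$ otherwise. Since $t_{j,m}-s_a=t_{j-1,m-a}$, the first bound in \eqref{erlang} gives
\[
\int_{I_{j,m}}g_a*\tilde r\ge\rho M_{j-1}(m-a).
\]
By induction, $M_j(m)\ge\rho^{2j}\,\mathbb P_m(\Xi_j=0)\int\alpha$ for $j\le N-1$. One more step, with $1/D\ge\pi_a(m)/2$, yields
\[
\int_{I_{N,m}}\frac{\bar r^+-\bar r^-}2\ge\frac{\rho^{2N}}2\,\mathbb P_m(\Xi_N=0)\int\alpha .
\]
For $m\in\mathcal M$, the intervals $I_{N,m}$ are disjoint, and they lie in $I$ by \eqref{ell}. Sum over $\mathcal M$ and use \eqref{walk} and $\rho^{2N}\ge1/16$. One of the two signals then satisfies the first claim.
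\end{proof}

\subsection{Peaks of a linear closed loop}

The next lemma is the step that uses linearity.

\begin{lem}\label{lem:peak}
Let $\alpha\ge0$ be bounded and supported in $[t_1,t_1+2T]$, and let $\mu=\int\alpha>0$. There are a real $\tilde w$ with $|\tilde w|\le\alpha$ and a unit interval in $[t_1+\Delta,\infty)$ on which the closed-loop response from rest satisfies
\[
\int\|X\|\ge cJ^{1/6}\mu/\Delta .
\]
\end{lem}

\begin{proof}
Measure time from $t_1$. Extend the closed-loop map $\tilde w\mapsto U$ to complex signals by linearity, and define $X$ by \eqref{osc}. Then $X$ is complex-linear in $\tilde w$. Let $G$ be the supremum of $\int_m^{m+1}\|X\|$ over integers $m\ge\Delta$ and complex $|\tilde w|\le\alpha$. The supremum over real signals is at least $G/2$. It thus suffices to bound $G$ from below, and we may assume that $G<\infty$.

Let $v_j$ and $y_j$ be the responses to $w_j(s)=\alpha(s)e^{i(\Omega+\omega_j)s}$. In this proof, $\chi_j$ denotes the $j$th component of $\chi$ in the response to $w_j$. Put $L=J^{1/6}\Delta$, an integer with $L+1\le\Delta^2$. For $t\in[L,L+1]$,
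\[
\Delta^2e^{-\lambda_jt}\chi_j(t)=\int_0^t(t-s)e^{-\lambda_js}v_j(s)\,ds .
\]
On $[0,\Delta]$ we have $v_j=w_j$, because of the delay. On $[\Delta,t]$ we substitute $v_j=\dot y_j+(1-i\Omega)y_j$ and integrate by parts. The right-hand side becomes
\begin{equation}\label{three}
\int_0^{2T}(t-s)e^{\epsilon s}\alpha(s)\,ds-(t-\Delta)e^{-\lambda_j\Delta}y_j(\Delta)+\int_\Delta^te^{-i\Omega s}k_j(s)y_j(s)\,ds,
\end{equation}
where
\[
k_j(s)=\big[1+(t-s)(1-\epsilon+i\omega_j)\big]e^{\epsilon s-i\omega_js}.
\]
The first term of \eqref{three} is real and at least $\mu L/2$. The second has modulus at most $\mu L/4$, since $|y_j(\Delta)|\le\mu e^{-\Delta/2}$.

We estimate the third term after summing over $j$. Let $\Delta\le m\le L$ be an integer. Since $\omega_j\le1/J$, on $[m,m+1]$ we have
\[
|k_j(s)-k(s)e^{-i\omega_jm}|\le CL/J,
\]
where $k(s)=[1+(t-s)(1-\epsilon)]e^{\epsilon s}$ satisfies $|k(s)|\le CL$. By linearity, $\sum_je^{-i\omega_jm}y_j$ is the response of $y$ to the signal
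\[
\alpha(s)e^{i\Omega s}\sum_je^{i\omega_j(s-m)} .
\]
By \eqref{power}, this signal has modulus at most $J^{2/3}\alpha(s)$. Consequently,
\[
\int_m^{m+1}\Big|\sum_jk_jy_j\Big|\le CLJ^{2/3}G+CLG .
\]
Sum \eqref{three} over $j$ and average over $t\in[L,L+1]$. Since $L^2J^{2/3}=\Delta^2J$, we get
\[
J\mu L/4\le C\Delta^2JG+CL^2J^{2/3}G\le C\Delta^2JG .
\]
Hence $G\ge c\mu L/\Delta^2=cJ^{1/6}\mu/\Delta$.
\end{proof}

We can now prove part (a) for the unscaled plant.

\begin{proof}[Proof of instability]
Suppose that $w$ has a burst of size $B$, and modify it as in Lemma~\ref{lem:spread}. A further change $\tilde w$ on $I$ does not affect $U$ on $I$. By \eqref{erlang} and \eqref{loop}, the maximum $e$ of the resulting change in $\bar r$ on $I$ satisfies $e\le(\int|\tilde w|+2Te)/(4T)$. Thus $e\le\int|\tilde w|/(2T)$. Lemma~\ref{lem:auth} applies with $\varphi=\bar r$ and $\vartheta=\eta/K$. It gives a function $\alpha$ on $I$ whose integral $\mu$ satisfies
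\[
\frac\mu\Delta\ge cK^{-2d-2}\eta^2\frac T\Delta B\ge N^{-6}B .
\]
Take $\tilde w$ from Lemma~\ref{lem:peak}. Both signals $w\pm\tilde w$ are admissible and vanish after $I$. By linearity and the triangle inequality, one of them has a burst of size
\[
cJ^{1/6}N^{-6}B=cNB\ge2B .
\]
This burst occurs at least $\Delta$ time units after the previous one.

If $x_0$ is a nonzero multiple of $b$, then $y(0)\ne0$, so $w=0$ has a burst of some size $B_0>0$ at $t_0=1/2$. Repeat the construction indefinitely. Each bounded time interval is changed only finitely often, so the limit $w$ is admissible. Its response has $\int\|X\|\ge\frac34\,2^jB_0$ on the $j$th burst interval and is therefore unbounded.
\end{proof}

\section{Predictor Feedback with a Clipping Modification}
\label{sec:clip}

In this section and the next, $\tau=K\Delta$ and $\theta_b=1$. For an input $f$ on $[0,\Delta]$, let $\mathcal Rf\in\mathbb C^{2J}$ be the value of $Z(\Delta)$ reached from rest. The adjoint of $\mathcal R$ is
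\[
(\mathcal R^*z)(s)=\sum_j(z_j+z_j't/\Delta)e^{\bar\lambda_jt},\qquad t=\Delta-s .
\]
By \eqref{L4}, we have $c\|z\|\le\|\mathcal R^*z\|_2\le\|\mathcal R^*z\|_4\le C\|z\|$. In particular, $\mathcal R$ and $(\mathcal R\mathcal R^*)^{-1}$ have norm at most $C$. We use this to steer $Z$ with an input whose peak does not grow with $J$.

\begin{lem}\label{lem:clip}
For every $Y\in\mathbb C^{2J}$, there is a real function $F_Y$ on $[0,\Delta]$ such that
\[
\mathcal RF_Y=Y,\qquad \sup|F_Y|\le C\|Y\|,\qquad \sup_t\Big|\int_0^tF_Y\Big|\le\frac{C\Delta}\Omega\|Y\| .
\]
\end{lem}

\begin{proof}
Let $F_0=0$, and suppose that $Y\ne0$. The minimum-energy input $\phi=\mathcal R^*(\mathcal R\mathcal R^*)^{-1}Y$ satisfies $\mathcal R\phi=Y$ and $\|\phi\|_4\le C\|Y\|$. Clip it by setting
\[
\psi=\phi\,\min\{1,M\|Y\|/|\phi|\}.
\]
Then $|\phi-\psi|\le|\phi|^2/(M\|Y\|)$, so $\|Y-\mathcal R\psi\|\le C\|Y\|/M$. Fix an absolute $M$ that makes this at most $\|Y\|/4$.

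The function $e^{-i\Omega s}\phi(s)$ has Lipschitz constant at most $C\|Y\|$, because $\omega_j$, $\epsilon$ and $1/\Delta$ are all at most $1/J$. Clipping is the projection onto a disc, so it does not increase this constant. Thus $\psi=e^{i\Omega s}V(s)$ with $|V|,|V'|\le C\|Y\|$. Integration by parts gives
\[
\|\mathcal R\bar\psi\|\le\frac{C\sqrt J}\Omega\|Y\|\le\frac{\|Y\|}4,\qquad
\Big|\int_0^t\psi\Big|\le\frac{C\Delta}\Omega\|Y\| .
\]
The real input $\psi+\bar\psi$ therefore obeys the two required bounds and reaches $Y$ up to a residual of norm at most $\|Y\|/2$. Apply the same step to the successive residuals, and let $F_Y$ be the sum of the resulting inputs. The series converges geometrically.
\end{proof}

Let $Z_m=Z(m\Delta)$. Let $U_m$ and $w_m$ be the restrictions of $U$ and $w$ to $[m\Delta,(m+1)\Delta)$, shifted to $[0,\Delta)$. Then $U_m=0$ for $m<K$, and
\[
Z_{m+1}=\Phi Z_m+\mathcal RU_m+\mathcal Rw_m ,
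\]
where the transition matrix $\Phi$ satisfies $\|\Phi^j\|\le1+j$. At time $m\Delta$, the controller computes
\begin{equation}\label{law}
Y_m=-\Phi^{K+1}Z_m-\sum_{j=0}^{K-1}\Phi^{K-j}\mathcal RU_{m+j}
\end{equation}
and issues $u(m\Delta+s)=F_{Y_m}(s)$ for $0\le s<\Delta$. The inputs in \eqref{law} were all issued earlier, so the controller is causal.

Since $\mathcal RU_{m+K}=Y_m$, substitution gives $Y_0=-\Phi^{K+1}Z_0$ and, for $m\ge0$,
\begin{equation}\label{dead}
Y_{m+1}=-\Phi^{K+1}\mathcal Rw_m,\qquad Z_{m+K+1}=\sum_{j=0}^K\Phi^{K-j}\mathcal Rw_{m+j}.
\end{equation}

\section{Transient Performance}
\label{sec:trans}

We now prove part (b) for the unscaled plant, and then complete the proof of Theorem~\ref{thm:main}. Constants denoted by $C_K$ depend only on $K$.

\begin{proof}[Proof of the transient bound]
Let $\beta=1/((K+2)\Delta)$. Fix $t$, and let $\|f\|_*$ be the essential supremum of $e^{\beta s}\|f(s)\|$ over $[0,t]$. For $f=\xi$, we use the maximum norm in this definition. Put
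\[
W=\big\|\,\rho|\bar r|+|w|\,\big\|_*<\infty .
\]
Since $|w|\le\|x\|+|\sigma|$, the inequalities \eqref{convex} and \eqref{norms} give
\begin{equation}\label{W}
W\le(\rho+2\eta)\|\xi\|_*+\eta\|X\|_*+\|\sigma\|_* .
\end{equation}

Consider the oscillators first. Apart from an initial transient, \eqref{dead} expresses $U$ and the latest sample of $Z$ through the values of $w$ during the preceding $(K+2)\Delta$ time units. The weight changes by a factor of at most $e$ over that time. Lemma~\ref{lem:clip} thus gives $\|U\|_*\le CKW+C_K\|x_0\|$, and the weighted samples of $Z$ are at most $CK^2W+C_K\|x_0\|$. Between samples,
\[
\|Z(s)\|\le2\|Z_m\|+C\sup_{[m\Delta,s]}|v| .
\]
Also $\|y\|_*\le2\|v\|_*+|y(0)|$. Hence
\begin{equation}\label{Xb}
\|X\|_*\le CK^2W+C_K\|x_0\| .
\end{equation}

Next consider the loop, whose chains are driven by $U+(w+\rho\bar r)$. Every portion of a chain has weighted gain at most
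\[
(1-\beta s_a/\nu)^{-\nu}\le(1-\beta s_a)^{-1}\le1+\frac1{2N}.
\]
The first lag of a chain has rate $\nu/s_a\in[1,\nu]$. Integrate by parts and use the last bound of Lemma~\ref{lem:clip}. The response of this lag to one piece $F_{Y_m}$ is then at most $C\nu\Delta\|Y_m\|/\Omega=C\|Y_m\|/\Delta$. It decays at rate at least $1$ after that piece ends. Summing over the pieces and using \eqref{dead}, we find
\begin{equation}\label{xib}
\|\xi\|_*\le\Big(1+\frac1{2N}+\frac{CK}\Delta\Big)W+C_K\|x_0\| .
\end{equation}

Substitute \eqref{Xb} and \eqref{xib} in \eqref{W}. The coefficient of $W$ on the right is at most
\[
1-\frac1{2N}+\frac{CK^2}{N^2}\le1-\frac1{4N}.
\]
Therefore $W\le C_K(\|x_0\|+\|\sigma\|_*)$. The same bound holds for $\|x\|_*$ by \eqref{convex}, \eqref{norms}, \eqref{Xb} and \eqref{xib}. It holds for $e^{\beta t}|u(t)|$ by \eqref{dead} and Lemma~\ref{lem:clip}. Multiplying by $e^{-\beta t}$ gives the estimate in part (b).
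\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Measure time in units of $\Delta$, and multiply $u$, $\theta$ and $\sigma$ by $K$. The pair $(A_m,b)$ becomes $(\Delta A_m,\Delta b/K)$. Instability now holds at $(\tau,\theta_b)=(1,1)$, and the transient bound holds at $(K,K)$. A controller can delay its own output, and this preserves linearity. Hence (a) extends to larger $\tau$ and (b) to smaller $\tau$. The extensions in $\theta_b$ are immediate.

The order is $D\nu+4J+2$. In the coordinates $(X,\xi)$, the system matrix has norm at most $N^C$, and the eigenvalues of the form \eqref{form} lie between $\eta^2/(D\nu)$ and $C$. Thus $n$ and $\|A_m\|$ are at most $N^C\le K^p$ for an absolute $p$.

Finally, restrict the plant to its controllable subspace, using an orthonormal basis. This subspace is invariant and contains $b$, and admissibility depends only on $\|x\|$. All conclusions are preserved.
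\end{proof}

\section{Delay-Dependent Bounds for an Arbitrary Plant}
\label{sec:gen}

We return to an arbitrary plant \eqref{plant}. A controller \emph{tolerates} $\theta_b$ if, for $\sigma=0$ and each $x_0$, we have $\sup_\theta\sup_t\|x(t)\|<\infty$. Let $\theta_{\rm lin}(\tau)$ and $\theta_{\rm all}(\tau)$ be the suprema of the radii tolerated by linear controllers and by arbitrary controllers, respectively.

Let $H(s)=(s\mathbb I-A_m)^{-1}b$, which does not vanish on the imaginary axis. Spectral factorization gives a real monic Hurwitz polynomial $P$ of degree $n-1$ such that
\[
H_o(s):=\frac{\|b\|P(s)}{\det(s\mathbb I-A_m)}\qquad\text{satisfies}\qquad H_o(-s)H_o(s)=H(-s)^\top H(s).
\]
Let $h$ be the impulse response of $H_o$, extended by zero to negative times. Define
\[
\gamma=\Big(\int_0^\tau h^2\Big)^{1/2},\qquad R=1+n\tau\|A_m\| .
\]

\begin{thm}\label{thm:gen}
For every Hurwitz $A_m$, every $b\ne0$ and every $\tau>0$,
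\[
\frac1{\gamma\sqrt\tau}\le\theta_{\rm lin}(\tau)\le\theta_{\rm all}(\tau)\le\frac{C\sqrt R}{\gamma\sqrt\tau}.
\]
\end{thm}

The proof needs one estimate on the spectral factor.

\begin{lem}\label{lem:bern}
We have $\|b\|\le C\gamma\sqrt{R/\tau}$. Moreover,
\[
\phi(s):=\frac1\gamma\int_0^\tau h(t)h(t-s)\,dt\ge\frac\gamma2\qquad\text{for }0\le s\le c\tau/R .
\]
\end{lem}

\begin{proof}
If $|s|\ge5\|A_m\|$, both $sH(s)$ and $-sH(-s)$ are within $\|b\|/4$ of $b$, so $H(-s)^\top H(s)\ne0$. The roots of $P$ thus have modulus at most $5\|A_m\|$.

The function $M(s)=s-\|b\|/H_o(s)$ is proper and stable. We claim that $|M(i\omega)|\le Cn\|A_m\|$. For $|\omega|\ge10n\|A_m\|$, this follows by writing $\det(s\mathbb I-A_m)/P(s)$ as a quotient of products of linear factors. For smaller $|\omega|$, it follows from $\|b\|\le(|\omega|+\|A_m\|)\|H(i\omega)\|$.

Now $h(0^+)=\|b\|$, and $MH_o$ is the transform of the derivative $h'$ on $(0,\infty)$. By causality, $\|h'\|_{L^2[0,\tau]}\le Cn\|A_m\|\gamma$. Hence
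\[
\|b\|^2\le\gamma^2/\tau+2\gamma\|h'\|_{L^2[0,\tau]}\le C\gamma^2R/\tau .
\]
For $0\le s\le c\tau/R$ with $c$ small, we obtain
\[
\|h-h(\cdot-s)\|_{L^2[0,\tau]}\le\|b\|\sqrt s+s\|h'\|_{L^2[0,\tau]}\le\gamma/2 .
\]
The Cauchy--Schwarz inequality gives the bound on $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{Lower bound.} Let $Q$ be the transform of $t\mapsto h(\tau+t)$, $t\ge0$, divided by $H_o$. It is rational, proper and stable. Put $S=1-e^{-\tau s}Q$. Then $H_oS$ is the transform of $h\mathbf 1_{[0,\tau]}$, so $\|H(i\omega)S(i\omega)\|\le\gamma\sqrt\tau$. By Remark~\ref{rmk:L1},
\begin{equation}\label{lincomp}
u(s)=-\frac k{s+k}\,Q(s)\,w(s)
\end{equation}
is a linear controller. Its transfer function from $w$ to $x$ differs from $HS$ by $O(1/k)$, uniformly on the imaginary axis. If $\theta_b\gamma\sqrt\tau<1$ and $k$ is large, the small-gain theorem bounds $x$, $w$ and $u$ in $L^2$, uniformly in $\theta$. It then also bounds $\dot x$ in $L^2$, and hence $\sup_t\|x(t)\|$.

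\emph{A test function.} Let $f$ be the inverse transform of $HS/\gamma$. It decays exponentially and has $L^2$ norm $1$. Fix $\beta>0$ such that $e^{\beta t}f$ has $L^2$ norm at most $2$. Let
\[
\psi(s)=\int_s^\infty e^{A_m^\top(t-s)}f(t)\,dt .
\]
Parseval's identity gives $b^\top\psi(s)=\phi(s)$, which vanishes for $s\ge\tau$. By differentiating $\psi^\top z$, we see that every bounded solution of $\dot z=A_mz+bv$ with $z(0)=0$ satisfies
\begin{equation}\label{dual}
\int_0^\infty f^\top z=\int_0^\tau\phi\,v .
\end{equation}

\emph{A random parameter.} Let $\delta=c_1\tau/R$ and $\theta_b=41/(\gamma\sqrt\delta)$. By Lemma~\ref{lem:bern}, a small absolute $c_1$ ensures that
\[
2\delta\le\tau,\qquad e^{\delta\|A_m\|}\le2,\qquad 2\|b\|\theta_b\delta\le1,\qquad \phi\ge\gamma/2\ \text{ on }[0,2\delta].
\]
Suppose that some controller tolerates this $\theta_b$, and fix $x_0\ne0$.

We define $w$ successively on the intervals $I_m=[m\delta,(m+1)\delta]$. Continue the signal already chosen by zero, and apply Lemma~\ref{lem:auth} with $\varphi=x$, $\vartheta=\theta_b$, and $B$ equal to the integral of $\|x\|$ over $I_m$ for this continuation. Call the resulting function $\alpha_m$. Set $w=\varepsilon_m\alpha_m$ on $I_m$, where the $\varepsilon_m$ are independent fair signs. This signal is admissible. For its response, $B_m:=\int_{I_m}\|x\|\le5B/4$, so $\int\alpha_m\ge\theta_bB_m/5$.

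Consider the martingale differences
\[
x^{(m)}=\mathbb E[x\mid\varepsilon_0,\dots,\varepsilon_m]-\mathbb E[x\mid\varepsilon_0,\dots,\varepsilon_{m-1}].
\]
Each is a bounded solution of $\dot z=A_mz+bv$ that vanishes up to time $m\delta$. Up to time $m\delta+\tau$, its input is exactly $\varepsilon_m\alpha_m$. Indeed, $U$ depends only on earlier signs until then, and the later pieces of $w$ have conditional mean zero.

Let a bar denote the moving average over $[t-\delta,t]$, with signals set to zero at negative times. The average of $\alpha_m$ is nonnegative, has the same integral, and is supported in $[m\delta,(m+2)\delta]$. Apply \eqref{dual} to $\bar x^{(m)}(m\delta+\cdot)$ and use the Cauchy--Schwarz inequality. This gives
\[
\int_0^\infty e^{-2\beta t}\|\bar x^{(m)}\|^2dt\ge e^{-2\beta m\delta}\,\frac{\gamma^2\theta_b^2B_m^2}{400}.
\]
Let $\Sigma=\sum_me^{-2\beta m\delta}\,\mathbb EB_m^2$, which is positive and finite. Martingale differences are orthogonal, and $\|\bar x\|\le(B_{m-1}+B_m)/\delta$ on $I_m$, where $B_{-1}=0$. Hence
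\[
\frac{\gamma^2\theta_b^2}{400}\,\Sigma\le\mathbb E\int_0^\infty e^{-2\beta t}\|\bar x\|^2dt\le\frac4\delta\,\Sigma .
\]
Thus $\theta_b\le40/(\gamma\sqrt\delta)$, a contradiction.
\end{proof}

\begin{rmk}
Consider the supremum of $\theta_{\rm all}/\theta_{\rm lin}$ over all plants and delays with $1+n\tau\|A_m\|\le R$, where $R\ge2$. By Theorems~\ref{thm:main} and \ref{thm:gen}, it lies between $cR^{1/(2p)}$ and $CR^{1/2}$. In particular, when $n\tau\|A_m\|\le1$, the compensator \eqref{lincomp} with large $k$ is optimal among all causal controllers up to an absolute factor.
\end{rmk}

\section{Conclusion}
\label{sec:conc}

For a single-input plant with a known input delay and a matched parameter that may vary arbitrarily fast, nonlinear feedback can tolerate an arbitrarily larger delay and uncertainty than any linear feedback. On the plants constructed here, no choice of filter or compensation delay lets a linear ${\cal L}_1$ reference system close this gap. At a given delay, the gap in radius is always at most $C\sqrt{1+n\tau\|A_m\|}$.

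Theorem~\ref{thm:main} is an existence result: the exponent $p$ is very large and has not been optimized. It does not address parameters with a prescribed rate bound, or the nonlinear ${\cal L}_1$ loop at a finite adaptive gain. The true growth exponent of the gap remains open, as does the question of whether the gap is bounded among plants of a fixed order.

\end{document}
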